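# A Short Proof of the Uniform Risk Bound for Sequential and Resolution-Limited Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal recorded many times, through changing blur and noise, gives rise to a sequence of inverse problems. Homrighausen and Genovese proposed a thresholding estimator for this setting and bounded its risk asymptotically, uniformly over a ball of signals. We prove their theorem in a few lines: the estimator stays within a deterministic distance of least squares, so the triangle inequality applies. The resulting bound is nonasymptotic, has an explicit constant, holds for all signals, and does not require Gaussian noise. The same argument gives consistency for random forward operators. It also shows that their accompanying oracle inequality fails near the zero signal, and determines where that inequality holds.

## 1. Introduction

Imaging systems often record one scene many times, each time through a different blur. A survey telescope, for instance, revisits a field under changing atmospheric conditions, and detail lost in one exposure may survive in another. The statistical task is to combine the exposures and to quantify the error of the result.

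For the theory of a single indirect observation, see Cavalier (2008) and the references there. Piana and Bertero (1996) adapted classical regularization methods to multiple images. Homrighausen and Genovese (2012, 2013) then proposed an estimator that tunes itself and can be updated as data arrive. We write HG for their 2012 preprint. All numbering and comments refer to that version, which we have not compared with the journal text.

In their model, an unknown $\theta\in\mathbb R^p$ is observed through
$$
\mathbf Y_i=K_i\theta+\varepsilon\mathbf W_i,\qquad i=1,2,\ldots, \tag{1}
$$
where the $K_i$ are $p\times p$ matrices and the $\mathbf W_i$ are independent $N(0,I_p)$ vectors.

The main result of HG, their Theorem 2, bounds the risk by a multiple of the largest coordinate variance of least squares. Their proof, the only one we know, treats surviving and discarded coefficients separately. Most of the work goes into the probability that a coefficient is discarded. It involves diagonalizing the covariance of a complex normal variable, partitioning the parameter set, a Gaussian comparison lemma, and a tail bound read from a plot.

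The thresholding rule itself has a longer history. For real data it is the nonnegative garrote (Breiman, 1995; Gao, 1998), which is also the adaptive lasso in an orthogonal design. Controlling risk by limiting how far a rule moves the data goes back at least to Efron and Morris (1971), and Johnstone and Silverman (2004) use the name *bounded shrinkage* for such a property. Pötscher and Schneider (2009, 2011) obtain uniform convergence rates in probability for the garrote. The argument closest to ours is that of Amann and Schneider (2018, Lemma 1 and Proposition 4). They bound the distance from the adaptive lasso to least squares deterministically and deduce a uniform rate in probability, for real designs with a convergent normalized Gram matrix.

**Remark 1.1.** The bounded shrinkage device is therefore not ours, and HG themselves use it for the surviving coefficients. Our observation is that applying it to the discarded coefficients as well removes all the distributional analysis from their proof. No result from the papers above is used in our proofs.

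Our aim is to prove Theorem 2 of HG at full strength by this route, and to see what the same inequality says about their two companion theorems.

**Example (direct observations).** Suppose every $K_i$ is the identity. The estimator then moves each coordinate of the sample mean toward zero by at most $\varepsilon\sqrt{2(p-2)/n}$. The sample mean has standard error $\varepsilon/\sqrt n$, so the risk is $O(1/n)$ whatever the signal. It does not matter which coordinates are discarded, or how often. The general case works in the same way.

Section 2 defines the estimator and states the results. Section 3 compares them with the statements and argument of HG, and Section 4 concludes. The proofs are in the Appendix.

*Notation.* A star denotes the conjugate transpose, $\|\cdot\|$ is the Euclidean norm on $\mathbb C^p$, and $x_+=\max\{x,0\}$. The $j$th diagonal entry of $D_i$ is $D_{ij}$.

## 2. Methodology and main results

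We work under the assumptions of HG.

- **(A1)** The noise level $\varepsilon>0$ is known.
- **(A2)** Each $K_i$ is a known smoothing matrix.
- **(A3)** One unitary matrix $\Psi$ diagonalizes all the operators: $K_i=\Psi D_i\Psi^*$ with $D_i$ diagonal.
- **(A4)** With $\Delta_{nj}:=\sum_{i=1}^n|D_{ij}|^2$, there is an $N$ such that $\Delta_{Nj}>0$ for every $j$.
- **(A5)** The ratio $\kappa_n:=\max_j\Delta_{nj}/\min_j\Delta_{nj}$ has a finite limit $\kappa$.

The smoothing property in (A2) will not be needed.

### 2.1. Overview and main results

For $n\ge N$, the least squares estimator of $\beta:=\Psi^*\theta$ is the vector $\mathbf B_n$ with entries
$$
B_{nj}:=\Delta_{nj}^{-1}\sum_{i=1}^nD_{ij}^*(\Psi^*\mathbf Y_i)_j .
$$
Put
$$
\sigma_{nj}^2:=\frac{\varepsilon^2}{\Delta_{nj}},\qquad
V_n:=\sum_{j=1}^p\sigma_{nj}^2,\qquad
\gamma_n:=\max_j\sigma_{nj}^2,\qquad
\Omega_n^2:=(p-2)(1+\kappa_n).
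$$
The estimator of HG is $\hat\theta_n:=\Psi\hat\beta_n$, where
$$
\hat\beta_{nj}:=\hat\lambda_jB_{nj},\qquad
\hat\lambda_j:=\left(1-\frac{\Omega_n^2\sigma_{nj}^2}{|B_{nj}|^2}\right)_+ , \tag{2}
$$
and $\hat\lambda_j:=0$ if $B_{nj}=0$. The definition presupposes $p\ge2$, so that $\Omega_n\ge0$, and we assume this throughout. (For $p=1$, formula (2) has a pole at the origin and the risk is infinite.)

Write $R(\hat\theta,\theta):=\mathbb E\|\hat\theta-\theta\|^2$, and let $\Theta:=\{\theta:\|\theta\|\le T\}$ for a fixed $0<T<\infty$.

**Theorem 1.** *Under (A1)–(A4), for every $n\ge N$ and every $\theta\in\mathbb R^p$,*
$$
R(\hat\theta_n,\theta)\le(1+\Omega_n)^2V_n\le p(1+\Omega_n)^2\gamma_n. \tag{3}
$$
*If (A5) also holds, then*
$$
\limsup_{n\to\infty}\ \sup_{\theta\in\mathbb R^p}\ \gamma_n^{-1}R(\hat\theta_n,\theta)
\le p\left(1+\sqrt{(p-2)(1+\kappa)}\right)^2<\infty. \tag{4}
$$

Theorem 2 of HG asserts that the left side of (4), with the supremum restricted to $\Theta$, is less than some finite constant. It is thus contained in Theorem 1.

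Next we compare $\hat\theta_n$ with the best diagonal linear estimator, whose risk is
$$
R_n^*(\theta):=\min_{\lambda\in\mathbb C^p}\mathbb E\left\|\Psi(\lambda_jB_{nj})_{j=1}^p-\theta\right\|^2 .
$$
Let $q_n:=\mathbb P\{|G|\ge\sqrt2\,(1+\Omega_n)\}$, where $G$ is a real standard normal variable.

**Theorem 2.** *Assume (A1)–(A4) and let $n\ge N$. Then $R(\hat\theta_n,\theta)\ge q_n\gamma_n$ for every $\theta$. For $\theta\ne0$,*
$$
\frac{q_n}{p}\left(1+\frac{\gamma_n}{\|\theta\|^2}\right)
\le\frac{R(\hat\theta_n,\theta)}{R_n^*(\theta)}
\le p\kappa_n(1+\Omega_n)^2\left(1+\frac{\gamma_n}{\|\theta\|^2}\right). \tag{5}
$$

Under (A5), the $q_n$ are bounded away from zero. Hence $\gamma_n$ is the exact order of the risk at every signal.

### 2.2. Random eigenvalues

Now let the diagonals of the $D_i$ be i.i.d. random vectors, independent of the noise, with $\Psi$ fixed. HG replace (A4) by the following condition.

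- **(B4)** There are $a,\rho>0$ such that $\mathbb P(|D_{1j}|^2<\tau)=\tau^\rho$ for all $j$ and all $0\le\tau\le a$.

**Theorem 3.** *Suppose that (A1)–(A3) and (B4) hold, and that (A5) holds almost surely. Then*
$$
\lim_{n\to\infty}\ \sup_{\theta\in\Theta}\ \mathbb E\|\hat\theta_n-\theta\|^2=0,
$$
*where the expectation is over both the operators and the noise.*

By the strong law of large numbers, (A5) is automatic if every $\mathbb E|D_{1j}|^2$ is finite, and in particular if the operators are uniformly bounded. Theorem 4 of HG has the same conclusion for $\rho>1$. Their proof also uses the boundedness of $\Omega_n$ given by (A5), and Section 3.3 shows that this assumption cannot simply be dropped.

## 3. The comparison lemma, the oracle inequality, and heavy tails

### 3.1. The Gaussian comparison lemma

Lemma 9 of HG, which is stated without a formal proof, concerns a bivariate normal law with independent coordinates and with mean outside a disc centered at the origin. It says that raising both variances to the larger one cannot decrease the mass of the disc.

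This fails for the unit disc, mean $(2,0)$, and variances $(9,1)$. On the disc, the density is
$$
\frac1{6\pi}\exp\left\{-\frac{(x-2)^2}{18}-\frac{y^2}2\right\}\ge\frac1{6\pi e}.
$$
With variances $(9,9)$ the density is at most $1/(18\pi)$, which is smaller because $e<3$. Our proof needs no such comparison, so it also closes this gap in the original argument.

### 3.2. Where the oracle inequality holds

Theorem 3 of HG states that $R(\hat\theta_n,\theta)\le R_n^*(\theta)(1+O(1))$, with the $O(1)$ term independent of $\theta$. As a statement about all of $\Theta$, this is false: $R_n^*(0)=0$, while $R(\hat\theta_n,0)\ge q_n\gamma_n>0$. By (5), deleting the origin does not help. Their argument absorbs terms of order $\gamma_n$ into the oracle risk, which is much smaller than $\gamma_n$ near the origin.

Under (A1)–(A5), Theorems 1 and 2 give the valid versions.

1. *Uniform version.* For nonempty sets $S_n\subset\mathbb R^p\setminus\{0\}$, the inequality holds uniformly on $S_n$ if and only if $\liminf_n\inf_{\theta\in S_n}\|\theta\|^2/\gamma_n>0$.
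2. *Pointwise version.* If $\gamma_n\to0$, then for each $\theta\ne0$ the upper limit of the ratio in (5) is at most $\kappa$ times the constant in (4). This bound does not depend on $\theta$.
3. *Additive version.* Uniformly on $\mathbb R^p$, we have $R(\hat\theta_n,\theta)\le R_n^*(\theta)+O(\gamma_n)$. This is immediate from (3). A remainder at the noise level is familiar from Donoho and Johnstone (1994).

### 3.3. Condition (B4) alone is not enough

Take $p=3$ and $\Psi=I$. Let all three eigenvalues be real and satisfy (B4) with $\rho=2$. Suppose that $|D_{i2}|\le1$ and that $\mathbb P(|D_{i1}|^2>x)=x^{-1/3}$ for large $x$. For each $M>0$ and large $n$,
$$
\mathbb P(\Delta_{n1}\le Mn^2)\le\left(1-M^{-1/3}n^{-2/3}\right)^n\longrightarrow0 .
$$
The squared threshold for the second coordinate therefore satisfies
$$
\Omega_n^2\sigma_{n2}^2\ge\varepsilon^2\Delta_{n1}/\Delta_{n2}^2\ge\varepsilon^2\Delta_{n1}/n^2\longrightarrow\infty
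$$
in probability. Meanwhile $B_{n2}\to\theta_2$ in probability. That coordinate is thus discarded with probability tending to one, and $\hat\theta_n$ is inconsistent whenever $\theta_2\ne0$.

## 4. Discussion

The risk bound of HG rests on two facts: least squares has risk $V_n$, and thresholding moves it by at most $\Omega_n\sqrt{V_n}$. Theorem 1 therefore holds for any centered, mutually uncorrelated noise vectors with identity covariance. It also holds for any rule that moves a coefficient by no more than its threshold, including hard and soft thresholding. Normality enters only in the lower bounds of Theorem 2.

## Appendix: Proofs

**Proof of Theorem 1.** Let $\xi_n:=\mathbf B_n-\beta$. By (1) and (A3),
$$
\xi_{nj}=\varepsilon\Delta_{nj}^{-1}\sum_{i=1}^nD_{ij}^*(\Psi^*\mathbf W_i)_j .
$$
The summands are independent and centered, and $\mathbb E|(\Psi^*\mathbf W_i)_j|^2=(\Psi^*\Psi)_{jj}=1$. Hence $\mathbb E|\xi_{nj}|^2=\sigma_{nj}^2$ and $\mathbb E\|\xi_n\|^2=V_n$.

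The smaller of two nonnegative numbers is at most their geometric mean, so (2) gives
$$
|\hat\beta_{nj}-B_{nj}|=\min\left\{|B_{nj}|,\ \frac{\Omega_n^2\sigma_{nj}^2}{|B_{nj}|}\right\}\le\Omega_n\sigma_{nj}. \tag{6}
$$
(If $B_{nj}=0$, the left side is zero.) Since $\Psi$ is unitary,
$$
\|\hat\theta_n-\theta\|\le\|\xi_n\|+\|\hat\beta_n-\mathbf B_n\|\le\|\xi_n\|+\Omega_n\sqrt{V_n}. \tag{7}
$$
Taking $L^2$ norms gives $R(\hat\theta_n,\theta)^{1/2}\le(1+\Omega_n)\sqrt{V_n}$. As $V_n\le p\gamma_n$, this proves (3). Under (A5), $\Omega_n^2\to(p-2)(1+\kappa)$, which proves (4). $\square$

**Proof of Theorem 2.** Choose $j$ with $\sigma_{nj}^2=\gamma_n$. The real and imaginary parts of $\xi_{nj}$ are centered normal variables, possibly degenerate, whose variances sum to $\gamma_n$. One of them has variance at least $\gamma_n/2$, so
$$
\mathbb P\{|\xi_{nj}|\ge(1+\Omega_n)\sqrt{\gamma_n}\}\ge q_n .
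$$
On this event, (6) gives $|\hat\beta_{nj}-\beta_j|\ge\sqrt{\gamma_n}$. Thus $R(\hat\theta_n,\theta)\ge q_n\gamma_n$.

A fixed weight $\lambda_j$ contributes $|1-\lambda_j|^2|\beta_j|^2+|\lambda_j|^2\sigma_{nj}^2$ to the risk. This is minimized at $\lambda_j=|\beta_j|^2/(\sigma_{nj}^2+|\beta_j|^2)$, so
$$
R_n^*(\theta)=\sum_{j=1}^p\frac{\sigma_{nj}^2|\beta_j|^2}{\sigma_{nj}^2+|\beta_j|^2}.
$$
Put $H:=\gamma_n\|\theta\|^2/(\gamma_n+\|\theta\|^2)$. We have $\gamma_n/\kappa_n\le\sigma_{nj}^2\le\gamma_n$ and $\sum_j|\beta_j|^2=\|\theta\|^2$, and $xy/(x+y)$ is nondecreasing in each argument. The $j$th summand therefore lies between $\kappa_n^{-1}\gamma_n|\beta_j|^2/(\gamma_n+\|\theta\|^2)$ and $H$. Summing gives
$$
H/\kappa_n\le R_n^*(\theta)\le pH .
$$
Combining this with $q_n\gamma_n\le R(\hat\theta_n,\theta)\le p(1+\Omega_n)^2\gamma_n$ and $\gamma_n/H=1+\gamma_n/\|\theta\|^2$ proves (5). $\square$

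**Proof of Theorem 3.** By (B4), almost surely no $D_{ij}$ vanishes, so (A4) holds with $N=1$. Since $0\le\hat\lambda_j\le1$, the identity
$$
\hat\beta_{nj}-\beta_j=\hat\lambda_j\xi_{nj}-(1-\hat\lambda_j)\beta_j
$$
gives $\|\hat\theta_n-\theta\|\le\|\xi_n\|+T$ on $\Theta$. Combining this with (7), squaring, and conditioning on the operators, we obtain
$$
\sup_{\theta\in\Theta}\mathbb E\|\hat\theta_n-\theta\|^2
\le2\,\mathbb EV_n+2\,\mathbb E\min\{T^2,\Omega_n^2V_n\}. \tag{8}
$$
By the strong law, each $\Delta_{nj}$ increases to infinity almost surely, so $V_n\downarrow0$ almost surely. By (A5), $\Omega_n^2V_n\to0$ almost surely as well. The last term of (8) thus tends to zero by bounded convergence.

Finally, choose an integer $m>1/\rho$. The event $\Delta_{mj}<\tau$ requires $|D_{ij}|^2<\tau$ for all $i\le m$, so it has probability at most $\tau^{m\rho}$ when $\tau\le a$. Equivalently, $\mathbb P(\Delta_{mj}^{-1}>x)\le x^{-m\rho}$ for $x\ge1/a$. Hence $\mathbb EV_m<\infty$, and $\mathbb EV_n\to0$ by dominated convergence. $\square$

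## References

Amann, N. and Schneider, U. (2018). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

Breiman, L. (1995). Better subset regression using the nonnegative garrote. *Technometrics* **37**, 373–384.

Cavalier, L. (2008). Nonparametric statistical inverse problems. *Inverse Problems* **24**, 034004.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators. Part I: The Bayes case. *J. Amer. Statist. Assoc.* **66**, 807–815.

Gao, H.-Y. (1998). Wavelet shrinkage denoising using the non-negative garrote. *J. Comput. Graph. Statist.* **7**, 469–488.

Homrighausen, D. and Genovese, C. R. (2012). Efficient estimators for sequential and resolution-limited inverse problems. arXiv:1207.0538.

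Homrighausen, D. and Genovese, C. R. (2013). Computationally efficient estimators for sequential and resolution-limited inverse problems. *Electron. J. Statist.* **7**, 2098–2130.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* **32**, 1594–1649.

Piana, M. and Bertero, M. (1996). Regularized deconvolution of multiple images of the same object. *J. Opt. Soc. Amer. A* **13**, 1516–1523.

Pötscher, B. M. and Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *J. Statist. Plann. Inference* **139**, 2775–2790.

Pötscher, B. M. and Schneider, U. (2011). Distributional results for thresholding estimators in high-dimensional Gaussian regression models. *Electron. J. Statist.* **5**, 1876–1934.
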